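# Exact Resets in POMDPs Without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent following a single trajectory of an unknown POMDP can reset itself approximately by repeating a homing strategy. We ask whether the remaining error can be removed, and show that it can, merely by choosing when to stop repeating. Our stopping rule has no model and never sees a state. Its expected length is $O(K\log(2/\sigma))$, where $K$ is the homing time and $\sigma$ measures the conditioning of a matrix of observable statistics. In a POMDP of full rank it leaves the hidden state with *exactly* the same distribution from every start, and its length is optimal for small $\sigma$, even against agents that know the model. We also give one algorithm, needing no prior knowledge, which in *every* connected POMDP makes the agent's entire future asymptotically indistinguishable from one with a reset button, at a bounded cost per reset.

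## 1 Introduction

We study whether an agent in an unknown partially observable Markov decision process (POMDP) can build its own reset button. Even-Dar, Kakade and Mansour (2005) showed that every connected POMDP has an *approximate* reset, or homing strategy, and that $\ell$ repetitions reduce its error to $2^{-\ell}$. They contrast this with the exact homing sequences of deterministic automata (Rivest and Schapire, 1993), and treat the error as unavoidable. Their resets therefore grow longer throughout the agent's life. Later learning algorithms typically assume a reset button (e.g. Liu et al., 2022) or work under mixing assumptions (e.g. Xiong et al., 2021).

For observable Markov chains the corresponding question has a well known answer. An unknown irreducible chain with a known number of states can be stopped exactly in equilibrium (Asmussen et al., 1992; Lovász and Winkler, 1995; Propp and Wilson, 1998). These rules watch which states are visited. Göbel et al. (2024) turn rapid mixing into exact sampling, given the ability to compute the transition matrix, and Whiteley and Lee (2016) sample exactly from conditional distributions of a known hidden Markov model. We know of no earlier exact stopping rule for an unknown system with hidden states.

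There are two obstacles. First, the distribution to be corrected is over states that the agent never sees and has no names for. Second, the error depends on the unknown model, and unbiased data about the model seem to require the very reset we are trying to build.

We show that the error can nevertheless be cancelled. Given a homing strategy of length $K$ and a conditioning bound $\sigma$, our rule takes $O(K\log(2/\sigma))$ expected steps, with no further dependence on the numbers of states, actions or observations (Theorem 4.1). If the POMDP has full rank, as almost all do, the rule is an exact reset. Otherwise the agent pays for approximation only once, at the start of its life. In the full rank case the number of states can replace $K$ as an input (Theorem 4.5). With no inputs at all, resets can be made asymptotically exact at bounded cost in every connected POMDP (Theorem 4.6), whereas fixed repetition needs logarithmically growing cost. These results let an episodic algorithm run unchanged on one trajectory. They do not make episodic learning itself easier.

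Hidden states also impose new limits. No single rule exactly resets all full rank two-state POMDPs, even with a known homing time, so the theorem for observable chains does not carry over without $\sigma$. Outside the full rank case, the existence of an exact reset is undecidable.

Our rule usually just homes. On rare occasions it enters an expensive branch, which makes an equal and opposite error and gathers the data it needs by calling the rule recursively. Rare corrective branches appear in Göbel et al. (2024), and subcritical recursion is a standard device in perfect simulation (Huber, 2015; Anand and Jerrum, 2022). We express hidden operators through observable statistics as in Singh et al. (2004) and Hsu et al. (2012). The key point here is that the homing error is a *product* of small observable matrices. The size of our estimate multiplies over the factors, while its cost only adds.

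## 2 Preliminaries

A POMDP has $n$ states, a finite action set $A$ and a finite observation set $O$. Rewards are part of the observations. Let $M_{a,o}(s,s')$ be the probability of observing $o$ and moving to $s'$ when $a$ is played in $s$. (Even-Dar et al. take $o$ and $s'$ to be conditionally independent. Our algorithms do not need this.) For a history $h$, let $M_h$ be the corresponding product. Beliefs are row vectors. The POMDP is *connected* if every state can be reached from every other with positive probability.

Let $\mathcal M$ be the span of all the $M_h$, including the identity. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest $\ell_1$ norm of a row.

A *procedure* is a randomized strategy that starts with an empty history and may decide to halt. Its *record* lists its actions, observations and discrete random choices. Its *kernel* $T(s,s')$ is the probability of halting in $s'$ when started in $s$. A kernel is a convergent nonnegative combination of the $M_h$, so it lies in $\mathcal M$.

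A procedure is an *$(\epsilon,K)$-approximate reset* if its expected length is at most $K$ from every state and any two rows of its kernel are within $\epsilon$ in $\ell_1$. It is an *exact reset* if it halts almost surely and all rows are equal. The final state is then independent of everything that preceded the reset. It may depend on the reset's own record, which the agent discards. In a connected POMDP, a long enough lazy random walk (uniform actions mixed with fictitious "stay" actions) is an approximate reset with $\epsilon\le1/2$ (Even-Dar et al., 2005, Lemma 3.2).

Unless stated otherwise, $H$ is a $(1/2,K)$-approximate reset with kernel $P$ and fixed belief $\pi$. The kernel $\Pi=\mathbf 1\pi$ describes an *ideal reset*. Since $P^\ell-\Pi=(P-\Pi)^\ell$ for $\ell\ge1$,
$$\|P^\ell-\Pi\|_\infty\le2^{-\ell}.$$
In particular $\Pi\in\mathcal M$.

## 3 Exact Homing Strategies

Some differences between kernels cannot be detected by an agent that started from $\pi$. For $X,X'\in\mathcal M$, write $X\equiv X'$ if
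$$\pi U(X-X')V\mathbf 1=0\quad\text{for all }U,V\in\mathcal M.$$
This relation respects sums, products and limits.

**Definition 3.1** *A procedure with kernel $T$ **regenerates** if $T\equiv\Pi$. The **rank** $r$ of the POMDP is the rank of the pairing $(u,v)\mapsto uv$ between $\pi\mathcal M$ and $\mathcal M\mathbf 1$. The POMDP has **full rank** if $r=n$.*

With full rank, $\equiv$ is equality, so a regenerating procedure is an exact reset. In general, regeneration gives
$$\pi M_{h_1}TM_{h_2}T\cdots M_{h_k}\mathbf 1=\prod_i\pi M_{h_i}\mathbf 1 .$$
Thus, starting from $\pi$, episodes separated by the procedure have exactly the law they would have under ideal resets, even if they are chosen adaptively. An agent starting elsewhere can first run $H$ for $\lceil\log_2(1/\epsilon)\rceil$ repetitions. Its *entire infinite* sequence of episodes is then within $\epsilon$ of the ideal law.

Our rules summarize the record of a run of $H$ by two feature vectors $\phi,\psi\in\mathbb R^m$ of Euclidean norm at most 1. We think of $\phi$ as evidence about where the run began, and $\psi$ as evidence about where it ended. Define $\Phi_i,\Psi_i\in\mathcal M$ by
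$$\Phi_i(s,s')=\mathbb E_s[\phi_i;\ H\text{ ends in }s'],\qquad \Psi_i(s,s')=\mathbb E_s[\psi_i;\ H\text{ ends in }s'].$$
Let $F$ have columns $\Phi_i\mathbf 1$, and let $R$ have rows $\pi\Psi_i$. Then $W=RF$ is the mean of $\psi\phi^\top$ when $\psi$ comes from a run started at $\pi$ and $\phi$ from the next run.

For an $m\times m$ matrix $G$ we have $FGR=\sum_{ij}G_{ij}\Phi_i\Pi\Psi_j\in\mathcal M$. Expanding over records and using the norm bounds on the features gives, for every $n\times n$ matrix $X$,
$$\|RXF\|_F\le\|X\|_\infty,\qquad \Big\|\sum_{ij}G_{ij}\Phi_iX\Psi_j\Big\|_\infty\le\|G\|\,\|X\|_\infty. \tag{1}$$

**Definition 3.2** *For $0<\sigma\le1$, the features are **$\sigma$-complete** if $W$, whose rank is at most $r$, has $r$ singular values of size at least $\sigma$.*

Such features always exist for the random walk. Let $H_j$ take $j$ uniformly random steps, then $j$ lazy steps, and then $j$ uniformly random steps. Let $\phi$ and $\psi$ be the indicator vectors of its first $j$ and last $j$ action-observation pairs.

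**Lemma 3.1** *If $j\ge n$ and $H_j$ is a $(1/2,3j)$-approximate reset, then its matrix $W$ has rank $r$. In a connected POMDP, for all large $j$, $H_j$ is such a reset and its features are $2^{-j^2}$-complete.*

**Proof:** The kernel of one uniform step commutes with that of $H_j$, so it fixes $\pi$. Hence $W$ is the matrix $W_j(h,h')=|A|^{-2j}\pi M_hM_{h'}\mathbf 1$, indexed by histories of length $j$.

By stationarity, the spaces $\operatorname{span}\{\pi M_h:|h|=j\}$ increase with $j$. Each determines the next, so they equal $\pi\mathcal M$ once $j\ge n$. Likewise the spaces $\operatorname{span}\{M_h\mathbf 1:|h|=j\}$ increase and reach $\mathcal M\mathbf 1$. Thus $W_j$ has rank $r$ for $j\ge n$.

In a connected POMDP the lazy part makes $H_j$ an approximate reset for large $j$. We obtain $W_n$ from $W_j$ by multiplying on each side by a marginalization matrix of norm at most $(|A||O|)^{j/2}$. So the $r$-th singular value of $W_j$ is at least a positive constant times $(|A||O|)^{-j}$. □

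For the random walk, full rank therefore means that some $n\times n$ minor of $W_n$ is nonzero. These minors are rational functions of the parameters, and one of them is nonzero for a cycle with a single marked state. So almost every POMDP with $|O|\ge2$ has full rank.

The next lemma lets us represent hidden operators by observable matrices. Here $W^+$ is the pseudoinverse.

**Lemma 3.2** *If $W$ has rank $r$, then $FW^+R\equiv I$.*

**Proof:** The pairing keeps its rank when restricted to the rows of $R$ and the columns of $F$. Hence every $u\in\pi\mathcal M$ agrees on $\mathcal M\mathbf 1$ with some $a^\top R$, and every $v\in\mathcal M\mathbf 1$ agrees on $\pi\mathcal M$ with some $Fc$. Then
$$uFW^+Rv=a^\top WW^+Wc=a^\top Wc=uv. \qquad\square$$

We now describe how to make a prescribed error. Fix $G$ with $\|G\|\le1$ and a procedure with stochastic kernel $X$. The *correction* runs $H$ and notes $\phi$, applies $X$, and runs $H$ again and notes $\psi$. With probability $(1+\phi^\top G\psi)/2$ it then applies $X$ once more. Its kernel is
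$$T(G,X)=\tfrac12PXP(I+X)-\tfrac12\sum_{ij}G_{ij}\Phi_iX\Psi_j(I-X).$$
In particular,
$$T(G,\Pi)=\Pi-\tfrac12FGR\,(I-\Pi). \tag{2}$$

This is enough when the model is known.

**Theorem 3.3** *If the features are $\sigma$-complete, then some procedure, depending on the model, regenerates and never uses more than $O(\log(2/\sigma))$ runs of $H$.*

**Proof:** Take the least $\ell$ with $\eta=2^{-\ell}\le\sigma^2/8$. The map $e(G)=T(G,P^\ell)-T(G,\Pi)$ is affine, with values in $\mathcal M_0=\{X\in\mathcal M:X\mathbf 1=0\}$. We have $\|e(0)\|_\infty\le\eta$, and (1) gives $\|e(G)-e(0)\|_\infty\le2\eta\|G\|$.

Put $G(X)=2W^+RXFW^+$, so that $\|G(X)\|\le2\sigma^{-2}\|X\|_\infty$. Then $X\mapsto e(G(X))$ contracts $\mathcal M_0$ by a factor of $1/2$. Its fixed point $X$ has $\|X\|_\infty\le2\eta$, and hence $\|G(X)\|\le1$. By (2) and Lemma 3.2,
$$T(G(X),P^\ell)=T(G(X),\Pi)+X\equiv\Pi-X(I-\Pi)+X=\Pi. \qquad\square$$

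## 4 Exact Homing in an Unknown POMDP

Substituting a learned model into Theorem 3.3 would only give another approximate reset. We now show that the model can be dispensed with, at the same order of expected cost.

**Theorem 4.1** *There is an algorithm whose only inputs are $H$, its features and $\sigma$, and which acts only by running $H$, with the following property. In every POMDP where $H$ is a $(1/2,K)$-approximate reset and the features are $\sigma$-complete, it regenerates, and its expected length is $O(K\log(2/\sigma))$ from every belief in $\pi\mathcal M$. With full rank, it is an exact reset and the bound holds from every belief.*

Note that $\pi\mathcal M$ contains every belief reachable from $\pi$. We first estimate the correction as though ideal resets were available, and then replace those resets by recursive calls.

### 4.1 Estimating the Correction

Fix $\ell\ge1$ and let $Q=P^\ell-\Pi$. A *trial* consists of the following steps.

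1. Reset, then run $H$ and note $\psi$.
2. Run $H$ another $\ell+1$ times. Let $\phi_0$ and $\phi_1$ be the $\phi$-features of the first and last of these runs.
3. Reset, then run $H$ and let $\phi_2$ be its $\phi$-feature.

In this subsection resets are ideal, so trials are independent and
$$\mathbb E[\psi\phi_0^\top]=W,\qquad \mathbb E\big[\tfrac12\psi(\phi_1-\phi_2)^\top\big]=\tfrac12RQF .$$
Both random matrices have Frobenius norm at most 1. Every estimate below uses fresh trials.

Our estimates will become stopping probabilities, so they must be bounded with certainty as well as unbiased. We use one result on Bernoulli factories, a notion due to Keane and O'Brien (1994). Huber (2016) gives, for $C>1$ and $0<\epsilon<1$, an algorithm that turns independent coins of unknown bias $q\le(1-\epsilon)/C$ into one coin of bias exactly $Cq$, using at most $9.5\,C/\epsilon$ flips in expectation.

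**Lemma 4.2** *Let $0<\delta<1$. Suppose we can sample a random matrix of Frobenius norm at most 1 whose unknown mean $X$ satisfies $\|X\|_F\le\delta$. With $O(\delta^{-4})$ samples in expectation we can produce $\hat X$ with $\mathbb E\hat X=X$ and $\|\hat X\|_F\le3\delta$ always.*

**Proof:** A *block* is an average of $\lceil2/\delta^3\rceil$ samples. Call it *bad* if its Frobenius norm exceeds $2\delta$. By Chebyshev's inequality, the probability $q$ of a bad block is at most $\delta/2$.

Draw one block $B$. Using fresh blocks as coins, generate a bit $\xi$ of bias $q/\delta$, at an expected cost of at most $19/\delta$ blocks. If $\xi=1$, draw fresh blocks until a bad one, $B'$, appears. This last step costs $(q/\delta)/q=1/\delta$ blocks in expectation, or nothing if $q=0$. Output
$$\hat X=B\,\mathbb 1[B\text{ is not bad}]+\delta\,\xi B'.$$
Its norm is at most $3\delta$. Its mean is $\mathbb E[B;\text{not bad}]+q\,\mathbb E[B\mid\text{bad}]=X$. □

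Next we need a substitute for $W^+$. Any matrix with the property in Lemma 3.2 will do. We start from a biased inverse and repair it with the Catalan series, as in the classical lifting of idempotents.

**Lemma 4.3** *Let the features be $\sigma$-complete and put $\lambda=\sigma^2/24$. With $O(\sigma^{-28})$ trials in expectation we can produce $\hat Z$ with $\|\hat Z\|\le1/\lambda$ always, whose mean $Z$ satisfies $FZR\equiv I$.*

**Proof:** Let $\hat W$ be the average of $\lceil\lambda^{-6}\rceil$ samples of $\psi\phi_0^\top$. The error $e=\|\hat W-W\|_F$ has mean at most $\lambda^3$. Define
$$\hat Y=\hat W^\top(\hat W\hat W^\top+\lambda^2I)^{-1},\qquad Y=\mathbb E\hat Y,\qquad \Lambda=W-WYW .$$
We always have $\|\hat Y\|\le1/(2\lambda)$.

We first bound $\Lambda$. The matrix $J=I-\hat W\hat Y=\lambda^2(\hat W\hat W^\top+\lambda^2I)^{-1}$ satisfies $\|J\|\le1$ and $\|J\hat W\hat W^\top\|\le\lambda^2$. Hence $\|JWW^\top\|\le\lambda^2+2e$. Also $\|W^+\|_F\le\|W\|_F/\sigma^2\le\sigma^{-2}$. Taking expectations in the identity
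$$W-W\hat YW=JWW^\top(W^+)^\top+(\hat W-W)\hat YW$$
gives
$$\|\Lambda\|_F\le\frac{\lambda^2+2\lambda^3}{\sigma^2}+\frac{\lambda^2}{2}\le\frac{2\lambda^2}{\sigma^2}=\frac{\lambda}{12}.$$

Let $W_1,W_2,W_3$ be further samples of $\psi\phi_0^\top$. The matrix $\lambda(W_1-W_2\hat YW_3)$ has Frobenius norm at most 1 and mean $\lambda\Lambda$. Apply Lemma 4.2 with $\delta=\lambda^2/12$ and divide by $\lambda$. This gives an unbiased estimate $\hat\Lambda$ of norm at most $\lambda/4$, using $O(\lambda^{-14})$ trials in expectation.

Let $c_j\le4^j$ be the Catalan numbers. Choose $j\ge0$ with probability $2^{-j-1}$ and output
$$\hat Z=2^{j+1}c_j\,\hat Y_0\hat\Lambda_1\hat Y_1\cdots\hat\Lambda_j\hat Y_j ,$$
with independent factors. The expected number of factors is 3. Since $\|\hat\Lambda\|\|\hat Y\|\le1/8$, we have $\|\hat Z\|\le1/\lambda$. The mean is $Z=\sum_jc_j(Y\Lambda)^jY$.

Finally put $\Delta=I-FYR$. Then $R\Delta F=\Lambda$, and so
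$$FZR=\sum_jc_j\big((I-\Delta)\Delta\big)^j(I-\Delta).$$
The Catalan generating function gives $\sum_jc_j((1-x)x)^j(1-x)=1$, and the fully expanded series converges absolutely for $|x|\le1/12$. By Lemma 3.2, $\Delta^i\equiv F(W^+\Lambda)^iW^+R$, and $\|W^+\Lambda\|\le1/12$. Thus $\Delta^i$ has norm $O(12^{-i})$ in the quotient algebra $\mathcal M/{\equiv}$. We may therefore substitute $\Delta$ for $x$ there, which gives $FZR\equiv I$. □

**Lemma 4.4** *Let the features be $\sigma$-complete, suppose $\delta=2^{-\ell}\le\sigma^{12}$, and put $p=2(6\delta)^5/\lambda^6$. With $O(\delta^{-4})$ trials in expectation we can produce $\hat\Gamma$ with $\|\hat\Gamma\|\le p/2$ always and $F(\mathbb E\hat\Gamma)R\equiv Q^5$.*

**Proof:** By (1), $\|RQF\|_F\le\delta$. Applying Lemma 4.2 to $\frac12\psi(\phi_1-\phi_2)^\top$ and doubling gives an unbiased estimate $\hat D$ of $RQF$ with norm at most $6\delta$. Let
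$$\hat\Gamma=\hat Z_0\hat D_1\hat Z_1\cdots\hat D_5\hat Z_5,$$
with independent factors. The norm bound is immediate, and the cost is $O(\delta^{-4}+\sigma^{-28})=O(\delta^{-4})$. Moreover $F(\mathbb E\hat\Gamma)R=FZR\,(Q\,FZR)^5\equiv Q^5$. □

The estimate has size of order $\delta^5$ and cost of order $\delta^{-4}$. This gap makes the recursion terminate.

### 4.2 A Recursive Algorithm

Set $\ell=\lceil12\log_2(1/\sigma)\rceil+c_0$, with $\delta$ and $p$ as in Lemma 4.4. If $t$ is the expected number of trials in that lemma, then $p(2t+2)=O(\delta\sigma^{-12})$. We fix the absolute constant $c_0\ge1$ so that
$$p(2t+2)\le\tfrac12. \tag{3}$$

```
Input: H, its features φ and ψ, and σ
procedure RESET
    with probability 1 − p:
        Run H for 5ℓ repetitions and return;
    otherwise:
        Run H and note φ;
        Compute the estimate Γ of Lemma 4.4,
            calling RESET wherever a trial needs a reset;
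        G = 2(1 − p) Γ / p;
        Call RESET;
        Run H and note ψ;
        With probability (1 + φᵀGψ)/2, call RESET;
        return;
```
Algorithm 1: Exact homing

A caller never looks at the records of its recursive calls. Since $\|G\|\le1$, the last probability is well defined.

**Proof of Theorem 4.1:** Let $\mathrm{RESET}_0$ be the ideal reset. Let $\mathrm{RESET}_{d+1}$ be Algorithm 1 with its recursive calls replaced by $\mathrm{RESET}_d$. Denote their kernels by $T_d\in\mathcal M$.

In $\mathrm{RESET}_1$, the matrix $G$ is independent of the two runs that supply $\phi$ and $\psi$. It enters affinely, so we may replace it by its mean. Using (2), $P^{5\ell}=\Pi+Q^5$ and $Q\Pi=0$, we get
$$T_1=(1-p)(\Pi+Q^5)+p\Big(\Pi-\frac{1-p}{p}F(\mathbb E\hat\Gamma)R\,(I-\Pi)\Big)\equiv\Pi .$$
By (3), $\mathrm{RESET}_1$ makes at most $1/2$ a recursive call in expectation, and $O(\ell)$ runs of $H$.

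Now suppose $T_d\equiv\Pi$. A *trace* of $\mathrm{RESET}_{d+1}$ lists its own random choices and the records of its own runs, omitting what happens inside recursive calls. The matrix of probabilities of a finite trace, indexed by initial and final state, is a product of elements of $\mathcal M$ with one factor $T_d$ for each recursive call. Replacing these factors by $\Pi$ gives an equivalent matrix, namely that of the same trace in $\mathrm{RESET}_1$. Summing over complete traces gives $T_{d+1}\equiv T_1\equiv\Pi$.

It also follows that, from any belief $b\in\pi\mathcal M$, the trace has the same law as in $\mathrm{RESET}_1$. In particular the procedure halts almost surely. Conditional on the trace up to a recursive call, the belief is again in $\pi\mathcal M$. By induction, for $i\le d$, the procedure $\mathrm{RESET}_d$ makes at most $2^{-i}$ calls at depth $i$ in expectation. Its expected total number of runs of $H$ is thus $O(\ell)$, uniformly in $d$.

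Algorithm 1 and $\mathrm{RESET}_d$ can be coupled to agree until a call at depth $d$ occurs, which has probability at most $2^{-d}$. So Algorithm 1 halts almost surely from $b$, and its kernel satisfies $bT=\lim_d bT_d$. Such beliefs span $\pi\mathcal M$, and therefore $T\equiv\Pi$. By Fatou's lemma the expected number of runs is $O(\ell)$. Each run has conditional expected length at most $K$. □

The same count shows that the algorithm performs an expected $O(1)$ additions, multiplications and inversions of $m\times m$ matrices. We have not tried to optimize the constants.

### 4.3 An Unknown Homing Time

The rules for observable chains need the number of states but no mixing bound. The same is possible here once $\sigma$ is given. Following Aldous (1995), we use the time needed to visit all states as a clock. The agent cannot see these visits, but it can detect them through the rank of its data.

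**Theorem 4.5** *Let $H$ have expected length at most $K$, and suppose $k$ repetitions of $H$ form a $(1/2,kK)$-approximate reset, where $k$ is unknown. Suppose $W$ has $n$ singular values of size at least $\sigma$. Given only $H$, its features, $n$ and $\sigma$, the agent can perform an exact reset of expected length $O(kK\sigma^{-5}\log(2/\sigma))$.*

**Proof:** Assume $n\ge2$. Since $R$ has no zero column, $\pi$ is positive, so $P$ is irreducible and aperiodic. Put $\epsilon=\sigma/28$ and $N_j=2^j\lceil8/(\epsilon\sigma^2)\rceil$.

In stage $j=0,1,\dots$, the *clock* performs $N_j$ pairs of runs and computes the average $\hat W$ of $\psi_i\phi_i^\top$. Here $\psi_i$ comes from the first run of pair $i$ and $\phi_i$ from the second. The clock stops when $\hat W$ has $n$ singular values of size at least $\sigma/2$.

Let $s_i$ be the state in the middle of pair $i$. Then $\hat W$ is the average of $\psi_iF(s_i,\cdot)$ plus an average of martingale differences, whose expected squared Frobenius norm is at most $1/N_j$. If the $s_i$ omit a state, the first term has rank less than $n$. So the clock stops without visiting every state with probability at most $\sum_j4/(\sigma^2N_j)\le\epsilon$.

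Geometric decay of correlations gives $\mathbb E\|\hat W-W\|_F^2=O(k/N_j)$ from any start. Each stage with $N_j$ above a constant times $k/\sigma^2$ therefore stops the clock with probability at least $3/4$. So the clock uses $O(k\sigma^{-3})$ runs in expectation.

Let $t^*=\mathbb E_s\tau_u$ be the largest mean hitting time of $P$, attained at the pair $(s,u)$. The Markov property gives $t^*\le t+\Pr_s(\tau_u>t)\,t^*$ for all $t\ge0$, so $\Pr_s(\tau_u\le\epsilon t^*)\le\epsilon$. Run the clock twice, using $L$ runs in total. Except with probability $2\epsilon$, the chain visits $s$ and later $u$. Hence $\Pr(L\le\epsilon t^*)\le3\epsilon$.

Now run $H$ a number of times chosen uniformly from $\{0,\dots,N-1\}$, where $N=\lceil L/\epsilon^2\rceil$. The fundamental matrix $\Xi=\sum_{i\ge0}(P^i-\Pi)$ satisfies $\Xi(y,y)-\Xi(x,y)=\pi(y)\mathbb E_x\tau_y$ (Aldous and Fill, 2002, Chapter 2). Thus
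$$\Big\|\frac1N\sum_{i<N}P^i-\Pi\Big\|_\infty=\frac1N\|(I-P^N)\Xi\|_\infty\le\frac{t^*}{N}.$$
The whole procedure therefore ends within $7\epsilon$ of $\pi$ in $\ell_1$, from every state.

Let $H'$ be this procedure, preceded by a run of $H$ that supplies $\phi$ and followed by one that supplies $\psi$. Its rows differ by at most $14\epsilon\le1/2$, and its expected length is $O(kK\sigma^{-5})$. Its feature matrix is within $7\epsilon$ of $W$, and so has $n$ singular values of size at least $\sigma/2$. Theorem 4.1, applied to $H'$, gives an exact reset to the fixed belief of $H'$. □

### 4.4 An Algorithm Without Prior Knowledge

Now let the POMDP be any connected one, and let $\pi$ be the stationary belief of the random walk. A *client* is any strategy that plays an infinite sequence of finite episodes, requests a reset before each, and sees only its own episodes. Let $\mu$ be the law of this sequence when our algorithm serves the requests. Let $\mu_N$ be its law when all requests after the $N$-th are instead served by ideal resets.

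**Theorem 4.6** *There is an algorithm, given only $A$ and $O$, such that for every connected POMDP, initial state and client, $\|\mu-\mu_N\|_1\to0$. With probability 1, it spends at most $CN$ steps on the first $N$ requests for all large $N$, where $C$ depends only on the POMDP.*

A fixed schedule of repetitions cannot achieve this. Take an observed symmetric chain on $\{\pm1\}$ with second eigenvalue $\theta\in(0,1)$, one-step episodes, and a wait of $\ell_i$ steps at request $i$. The products of consecutive episodes' observations are independent signs with means $\theta^{\ell_i+1}$. By Kakutani (1948), $\mu$ is singular to every $\mu_N$ unless $\sum_i\theta^{2\ell_i}<\infty$. By convexity, that condition forces $\sum_{i\le N}\ell_i=\Omega(N\log N)$.

Our algorithm identifies valid inputs for Algorithm 1 in the limit, by testing membership in closed sets as in Dembo and Peres (1994). Let $\mathcal C_j$ be the class of POMDPs with at most $j$ states in which $H_j$ is a $(1/2,3j)$-approximate reset with $2^{-j^2}$-complete features.

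The *walk law* $\nu$ of a POMDP is the law of its actions and observations under uniform actions, starting from $\pi$. Write $\nu_t$ for its marginal on the first $t$ steps, and let $\rho_k(\nu,\nu')=\sum_{t\le k}2^{-t}\|\nu_t-\nu'_t\|_1$.

```
Input: A and O
for k = 1 to ∞ do
    Take 2^(k²) uniformly random steps, and compute the empirical
        frequencies of all histories of length at most k;
    Let j ≤ k be least such that some member of C_j has a walk law
        within 1/k of these frequencies in ρ_k (j = k if none);
    Take k steps of the lazy random walk;
    Serve the next 2^((k+1)²) requests by Algorithm 1, with H_j
        and σ = 2^(−j²), cutting off the i-th request of the
        agent's life after i² steps;
end
```
Algorithm 2: Lifelong homing

The choice of $j$ is a semialgebraic feasibility problem, so it is computable. We do not claim that it is efficient.

**Proof of Theorem 4.6:** Among POMDPs with a given number of states at most $j$, the condition on $H_j$ is closed, and on this closed set $\pi$ and $W$ are continuous. By Lemma 3.1, completeness then says that $W$ has no singular value in $(0,2^{-j^2})$, which is also a closed condition. So the walk laws of $\mathcal C_j$ form a compact set under $\rho_\infty$. By Lemma 3.1 again, the true walk law lies in one of these sets. Let $j^*$ be the least such index.

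In $N$ steps of a fixed irreducible chain, the frequency of a history of length at most $k$ has mean squared error $O(k/N)$, from any start. There are only exponentially many such histories. By Markov's inequality and Borel–Cantelli, the frequencies in phase $k$ are eventually within $1/k$ of the truth. The classes with $j<j^*$ are at positive distance from the truth. Hence, almost surely, $j=j^*$ in all but finitely many phases.

The walk law determines every number $\pi M_h\mathbf 1$, and so it determines the law of every interaction started from $\pi$. Apply Theorem 4.1 to a member of $\mathcal C_{j^*}$ with the true walk law. It follows that in the true POMDP, started from $\pi$, Algorithm 1 with index $j^*$ yields exactly the ideal episodes and has finite expected length. As $\pi$ is positive, its expected length from every state is at most some $c<\infty$.

Given the past, the law of the length of such a call depends only on the state where it starts. The lengths are therefore dominated by the sum of $n$ i.i.d. sequences, each of mean at most $c$. The random walks in phase $k\ge2$ cost at most twice the number of requests in phase $k-1$. The strong law of large numbers now gives the bound $CN$.

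Condition on the entire past just before the lazy walk of a phase $k$ with $j=j^*$. After that walk the belief is within $O(\gamma^k)$ of $\pi$, for some $\gamma<1$. Request $i$ is cut off with probability at most $c/i^2$. So the conditional law of this phase's episodes is within $\epsilon_k$ of the ideal one, where the $\epsilon_k$ are deterministic and summable. Let $N$ be the number of requests before phase $k$. Coupling the phases one at a time gives
$$\|\mu-\mu_N\|_1\le2\Pr[j\ne j^*\text{ in some phase}\ge k]+\sum_{k'\ge k}\epsilon_{k'},$$
which tends to 0 as $k\to\infty$.

For $N'>N$, keeping the first $N'$ episodes and continuing with ideal resets does not increase $\ell_1$ distance. This operation sends $\mu$ to $\mu_{N'}$ and fixes $\mu_N$. Hence $\|\mu-\mu_{N'}\|_1\le2\|\mu-\mu_N\|_1$. □

## 5 Limits of Exact Homing

We first show that the dependence on $\sigma$ in Theorem 4.1 is forced by partial observability, even if the model is known.

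**Theorem 5.1** *For every integer $K\ge2$ and $0<\sigma\le1/(4K^4)$ there is a full rank two-state POMDP, having a $(1/2,2K)$-approximate reset with $\sigma$-complete features, in which every exact reset has expected length at least $\frac K8\ln\frac1{4\sigma}$ from the uniform belief. No single procedure is an exact reset in all of these POMDPs with $K=2$.*

**Proof:** There is one action, and states and observations are signs. In state $s$ the agent observes $o$ with probability $(1+\alpha os)/2$, where $\alpha=2\sqrt\sigma\le K^{-2}$. The state then flips with probability $(1-\theta)/2$, where $\theta=1-1/K$.

Waiting $2K$ steps is an approximate reset, since $2\theta^{2K}<1/2$. Take the indicators of the first and last observations as features. Then $W(o,o')=(1+\alpha^2\theta oo')/4$, with singular values $1/2$ and $\alpha^2\theta/2\ge\sigma$.

Start from the uniform belief. For a history $h$ of length $t$, let
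$$w=\Pr[h],\quad u=\mathbb E[s_t\mid h],\quad v=\mathbb E[s_0\mid h],\quad g=\mathbb E[s_0s_t\mid h].$$
In the basis formed by the constant function and the sign function,
$$M_o=\frac12\begin{pmatrix}1&\theta\alpha o\\ \alpha o&\theta\end{pmatrix},\qquad M_h=w\begin{pmatrix}1&u\\ v&g\end{pmatrix}.$$
Taking determinants and using $w\le((1+\alpha)/2)^t$ gives
$$g-uv\ge\kappa^t,\qquad\text{where }\kappa=\theta\,\frac{1-\alpha}{1+\alpha}.$$

Appending $o$ to $h$ changes $u$ to $\theta(\alpha o+u)/(1+\alpha ou)$. Prepending it changes $v$ to $(\alpha o+\theta v)/(1+\alpha o\theta v)$. Since $|(x+y)/(1+xy)|\le|x|+|y|$ for $|x|,|y|<1$, induction gives $|u|,|v|\le\alpha K$.

If an exact reset halts at time $\tau$, then $\mathbb E[s_0s_\tau]=0$. Given the history, the decision to halt is independent of the states. Averaging over the halting history therefore gives
$$\mathbb E\kappa^\tau\le\alpha^2K^2\le\alpha. \tag{4}$$
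Since $\ln(1/\kappa)\le4/K$, Jensen's inequality yields $\mathbb E\tau\ge\frac K4\ln\frac1\alpha$, as claimed.

A fixed procedure that halts does so with positive probability after some fixed finite history. That history contributes an amount to the left side of (4) that stays bounded away from zero as $\alpha\to0$. So the procedure violates (4) for small $\alpha$. □

Without full rank, an exact reset need not exist, as (4) shows when $\alpha=0$. In fact, no computable condition separates the POMDPs that have one from those that do not.

**Theorem 5.2** *It is undecidable whether a given POMDP has an exact reset, even with ten states, one observation, and positive rational transition probabilities.*

**Proof:** It is undecidable whether a given finite set of $3\times3$ integer matrices $B_a$ has a zero product (Paterson, 1970). We embed their tensor squares in stochastic matrices, in the manner of Turakainen (1969).

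Let $J$ be the $10\times10$ matrix with all entries $1/10$. Let the columns of $U$ be a rational basis of $\mathbf 1^\perp$, and put $V=(U^\top U)^{-1}U^\top$. For small rational $\epsilon>0$, the matrices
$$M_a=J+\epsilon\,U(B_a\otimes B_a)V$$
are positive and doubly stochastic.

With one observation, a halting procedure is a distribution $\omega$ on words. Its kernel is
$$J+U\Big(\sum_h\omega(h)\,\epsilon^{|h|}B_h\otimes B_h\Big)V.$$
This is doubly stochastic, so its rows are equal exactly when the sum vanishes. The $((i,i),(j,j))$ entry of the sum is $\sum_h\omega(h)\epsilon^{|h|}B_h(i,j)^2$. Hence the sum vanishes exactly when $B_h=0$ for every word in the support of $\omega$. □
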